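# Testing the Sparsity of Differential Networks under Nonparanormal Graphical Models: Minimax Rates and Directional False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many methods for differential network analysis assume that few edges change between two conditions. In this paper, we determine how many samples are needed to check that assumption. We observe $n$ samples from each of two $p$-dimensional nonparanormal distributions with unknown transformations. The latent correlation matrices have eigenvalues in a known interval $[1/\kappa,\kappa]$, and both networks may be dense. We test whether the latent precision matrices differ on at most $k$ edges. For $k\le p/\log p$, the minimax squared Frobenius separation has the exact order
$$\frac pn+k\min\Big(1,\frac{p}{n^2}\Big).$$
The same formula holds within a factor $\log p$ for all $k\le p$. A rank-based procedure attains this rate in polynomial time. It also controls the directional false discovery rate in finite samples without any sparsity assumption. When $k\in[\sqrt p,\,p/\log p]$ edges change by at least a fixed amount, it finds almost all of them if $n\gg\sqrt p$. If $n\ll\sqrt p$, $\kappa\ge15$ and that amount is at most $0.02$, no procedure with the same guarantee can do so. The lower bounds also hold for differences of partial correlations, and so do the upper bounds when $\kappa\le4/3$.

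**Keywords:** differential network; nonparanormal graphical model; sparsity testing; minimax rate; false discovery rate control

## 1. Background

A common goal in genomics is to find the gene pairs whose conditional dependence differs between two conditions. When there are more genes than samples, existing methods rely on sparsity. Xia et al. (2015) [1] and Liu (2017) [2] developed tests with false discovery rate (FDR) control for sparse Gaussian graphical models. Zhao et al. (2014) [3] and Yuan et al. (2017) [4] estimated the difference of two precision matrices directly, so that only the difference has to be sparse. Zhang (2019) [5] gave a nonparanormal version of direct estimation. Zhao et al. (2024) [6] obtained a minimax estimation rate for sparse differences of bounded $\ell_1$ norm.

Zhang (2020) [7] proposed a multiple testing procedure for nonparanormal differential networks. The discussion in that paper warns that FDR control may be lost when the change is dense or locally dense, and it leaves open the construction of a test for how sparse the change is. This raises two questions. When can the sparsity of a differential network be tested? When can differential edges be discovered with an error guarantee that survives if sparsity fails?

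The closest results concern simpler problems. The hypothesis of no change is the equality of two covariance matrices, studied by Li and Chen (2012) [8]. Cai and Ma (2013) [9] showed that the one-sample version has squared Frobenius separation $p/n$. Carpentier and Verzelen [10,11] derived optimal sparsity tests in the Gaussian sequence model and in linear regression. Das and Dickhaus (2026) [12] studied estimation of the complexity of a single Gaussian graphical model. If the $p(p-1)/2$ edge differences behaved like a Gaussian sequence with noise variance $1/n$, the results of [10] would give the rate $p/n$ for every $k$ up to the order of $p$.

We show that this prediction fails once $k\gg n$ and $k\gg p/n$. The unknown common part of the two networks adds a second term to the rate and creates a barrier at $n\asymp\sqrt p$. We first recall the model of Liu et al. (2009) [13].

**Definition 1.** A random vector $Y\in\mathbb R^p$ is nonparanormal with latent correlation matrix $\Sigma$ if $(f_1(Y_1),\dots,f_p(Y_p))\sim N(0,\Sigma)$ for some strictly increasing functions $f_1,\dots,f_p$.

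We write $|x|$ for the Euclidean norm, $\|H\|_{op}$ and $\|H\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix $H_{\rm off}$ is $H$ with its diagonal set to zero, and $x_+=\max(x,0)$. We fix $\kappa>1$ and $\alpha\in(0,1/2)$. Unless stated otherwise, the positive constants $c,C$ depend only on $\kappa$ and $\alpha$.

We observe two independent samples, each of size $n\ge10$, from nonparanormal distributions with latent correlation matrices $\Sigma_1,\Sigma_2$, where $p\ge2$. The transformations are unknown and may differ between the classes. Let $\mathcal P_\kappa$ be the set of all such models for which the eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/\kappa,\kappa]$. As in [3,5], the differential network is
$$\Delta=\Omega_2-\Omega_1,\qquad \Omega_1=\Sigma_1^{-1},\quad\Omega_2=\Sigma_2^{-1},$$
and a pair $i<j$ is a differential edge if $\Delta_{ij}\ne0$. The definition by partial correlations used in [2,7] is treated in Section 2.5.

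The distance of a matrix from having $k$ edges is
$$\tau_k(H)=\min_{|E|\le k}\Big(\sum_{i<j,\ (i,j)\notin E}H_{ij}^2\Big)^{1/2}.$$
This function is 1-Lipschitz in the Frobenius norm. We test
$$H_{0}:\ \tau_k(\Delta)=0\qquad\text{against}\qquad H_{a}:\ \tau_k(\Delta)\ge r. \tag{1}$$
The minimax separation $r_k^*$ is the infimum of those $r$ for which some test has both error probabilities at most $\alpha$, uniformly over $\mathcal P_\kappa$.

Section 2 presents the procedure and the main theorems. Section 3 constructs the networks behind the lower bounds. Sections 4 and 5 discuss limitations and conclude. The longer proofs are in Appendices A–C.

## 2. Statistical Methods

### 2.1. A Rank-Based Residual

Group the observations of each class into disjoint pairs. Each pair $(Y,Y')$ gives a sign vector $z=\operatorname{sign}(Y-Y')$, whose law does not depend on the transformations. From $m$ such vectors $z^{(1)},\dots,z^{(m)}$, define
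$$S_{ij}=\sin\Big(\frac{\pi}{2m}\sum_{l=1}^m z^{(l)}_{i}z^{(l)}_{j}\Big). \tag{2}$$
This is the sine transform of Kendall's tau [14], computed on disjoint pairs.

A *batch of size $m$* consists of $m$ pairs from each class and gives independent matrices $S_1,S_2$. Following the estimating equation of [3], we define the residual of a matrix $H$ and its estimate by
$$R(H)=\Sigma_1-\Sigma_2-\Sigma_1H\Sigma_2=\Sigma_1(\Delta-H)\Sigma_2,\qquad \hat R(H)=S_1-S_2-S_1HS_2.$$
The map $E\mapsto\Sigma_1E\Sigma_2$ is self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$. Hence, with $\eta=\kappa^{-2}$ and $q=1-\kappa^{-4}$,
$$\|H+\eta R(H)-\Delta\|_F\le q\|H-\Delta\|_F. \tag{3}$$
Writing $\Lambda=\eta/(1-q)$, inequality (3) implies
$$\Lambda^{-1}\|H-\Delta\|_F\le\|R(H)\|_F\le2\eta^{-1}\|H-\Delta\|_F. \tag{4}$$
We estimate $\|R(H)\|_F^2$ by $\hat Q(H)=\langle\hat R'(H),\hat R''(H)\rangle$, where the two factors come from independent batches.

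### 2.2. A Confidence Ball for the Differential Network

Let $m=\lfloor n/10\rfloor$ and form five disjoint batches of size $m$. The constants $C_1,C_2$ below are chosen in Appendix A.

**Step 1.** From the first two batches, compute $\varrho^2=4\Lambda^2\hat Q(0)_+$. Set
$$\sigma^2=\frac1m+\frac{\varrho^2}{m^2},\qquad \mathcal C=\{H:\|H\|_{op}\le4\kappa,\ \|H\|_F\le\varrho\}.$$

**Step 2.** If $p>n^2$, put $\hat\Delta=0$. Otherwise let $\gamma=(1+q)/2$ and $m_t=\lfloor(1-\gamma)\gamma^tm\rfloor$, and let $T$ be the number of $t\ge0$ with $m_t\ge1$. Take disjoint sub-batches of sizes $m_0,\dots,m_{T-1}$ from the third batch. Starting from $H_T=0$, compute for $t=T-1,\dots,0$
$$H_t=\Pi_{\mathcal C}\Big[\operatorname{soft}_{\lambda_t}\big(H_{t+1}+\eta\hat R_t(H_{t+1})\big)\Big],\qquad \lambda_t=C_1\gamma^{-t}\sigma\sqrt{\log p}.$$
Here $\hat R_t$ uses sub-batch $t$, $\operatorname{soft}_\lambda$ soft-thresholds the off-diagonal entries, and $\Pi_{\mathcal C}$ is the Frobenius projection. Put $\hat\Delta=H_0$.

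**Step 3.** From the last two batches, compute
$$\hat r^2=C_2\Big\{\hat Q(\hat\Delta)_++\frac pm+\frac{p\|\hat\Delta\|_F^2}{m^2}\Big\}.$$

The procedure does not use $k$. It needs $O(np^2)$ operations to form the matrices (2), followed by $O(\log n)$ matrix products and singular value decompositions. Estimating the loss on held-out data is a standard route to adaptive confidence sets [15,16]. Geometrically growing batches are familiar from stochastic optimization [17].

Define
$$p_k=p+k\log p,\qquad \psi_k=\frac{p_k}{n}+k\min\Big(1,\frac{p_k}{n^2}\Big).$$

**Theorem 1.** *The following hold at every model in $\mathcal P_\kappa$.*

*(a) With probability at least $1-\alpha/2$, $\|\hat\Delta-\Delta\|_F\le\hat r$.*

*(b) For every $\delta>0$, with probability at least $1-\delta$,*
$$\|\hat\Delta-\Delta\|_F^2+\hat r^2\le C_\delta\min_{k\ge0}\{\tau_k(\Delta)^2+\psi_k\},$$
*where $C_\delta$ depends only on $\kappa,\alpha,\delta$.*

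### 2.3. Testing the Level of Sparsity

Let $\hat\tau_k=\tau_k(\hat\Delta)+\hat r$. Apply Theorem 1 with $\delta=\alpha/2$ and use the Lipschitz property of $\tau_k$. There is then a constant $C_3$ such that, with probability at least $1-\alpha$,
$$\tau_k(\Delta)\le\hat\tau_k\le C_3\{\tau_k(\Delta)+\psi_k^{1/2}\}\qquad\text{for all }k\ge0. \tag{5}$$
We reject the null hypothesis in (1) when $\hat\tau_k>C_3\psi_k^{1/2}$. On the event (5), this test accepts if $\tau_k(\Delta)=0$ and rejects if $\tau_k(\Delta)>C_3\psi_k^{1/2}$. The smallest accepted $k$ is therefore a lower confidence bound for the number of differential edges. This argument also proves the upper bound in our main result.

**Theorem 2.** *There are constants $c,C,p_0$, depending only on $\kappa$ and $\alpha$, such that for $p\ge p_0$, $n\ge10$ and $0\le k\le p$,*
$$c\Big\{\frac pn+k\min\Big(1,\frac p{n^2}\Big)\Big\}\le(r_k^*)^2\le C\psi_k.$$
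*The two sides have the same order for $k\le p/\log p$, and otherwise their orders differ by at most a factor $\log p$. The lower bound holds even if all margins are known to be standard normal. It also holds if $\tau_k$ in $H_a$ is replaced by $\tau_K$ with $K=\lfloor c(k+1)p\rfloor$.*

For example, let $k=p$. With $n\le\sqrt p$, a change on at most $p$ edges cannot be reliably distinguished from a change that keeps squared norm of order $p$ after its $cp^2$ largest edges are removed. With $n\gg\sqrt{p\log p}$, it can.

### 2.4. Multiple Testing Procedure for FDR Control

A procedure reports a set of pairs, each with a sign. A report is false if $\Delta_{ij}$ is zero or has the opposite sign. The directional FDR (dFDR) is the expected proportion of false reports, with $0/0=0$. It is an upper bound for the usual FDR.

For $t>0$, let $A_t=\{i<j:|\hat\Delta_{ij}|\ge t\}$. We report the largest set $A_t$ that satisfies
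$$\hat r^2\le\alpha t^2|A_t|/2, \tag{6}$$
with the signs of $\hat\Delta$, and we report nothing if there is no such set. As in Goeman and Solari (2011) [18], the choice rests on a bound for false reports that holds for all candidate sets at once.

Let $\mathcal S(k,\theta)\subset\mathcal P_\kappa$ consist of the models with exactly $k$ differential edges, each satisfying $|\Delta_{ij}|\ge\theta$.

**Theorem 3.** *(a) Procedure (6) has $\mathrm{dFDR}\le\alpha$ at every model in $\mathcal P_\kappa$.*

*Now fix $\theta>0$ and let $p\to\infty$ with $\sqrt p\le k\le p/\log p$.*

*(b) If $n/\sqrt p\to\infty$, the expected fraction of differential edges that (6) reports with the correct sign tends to one, uniformly over $\mathcal S(k,\theta)$.*

*(c) Suppose that $n/\sqrt p\to0$, $\kappa\ge15$ and $\theta\le0.02$. For every procedure with $\mathrm{dFDR}\le\alpha$ on $\mathcal P_\kappa$, there is a model in $\mathcal S(k,\theta)$ at which the probability of making any report is at most $2\alpha+o(1)$.*

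**Proof of (a) and (b).** A false report in $A_t$ has $|\hat\Delta_{ij}-\Delta_{ij}|\ge t$. On the event of Theorem 1(a), there are at most $\hat r^2/t^2\le\alpha|A_t|/2$ such reports. This event fails with probability at most $\alpha/2$, which proves (a).

In (b) we have $\psi_k=o(k)$, so $\|\hat\Delta-\Delta\|_F^2+\hat r^2=o_P(k)$ uniformly. The set $A_{\theta/2}$ then contains $k-o_P(k)$ differential edges with the correct sign. It satisfies (6) with probability tending to one, and in that case it is contained in the reported set. ∎

### 2.5. Differences of Partial Correlations

For class $\iota\in\{1,2\}$, the partial correlations are $\rho^{(\iota)}_{ij}=-(\Omega_\iota)_{ij}/\sqrt{(\Omega_\iota)_{ii}(\Omega_\iota)_{jj}}$. Put $D_{ij}=\rho_{ij}^{(1)}-\rho_{ij}^{(2)}$ for $i\neq j$ and $D_{ii}=0$.

**Theorem 4.** *Replace $\Delta$ by $D$ in (1) and in the definitions of dFDR and $\mathcal S(k,\theta)$. The lower bound of Theorem 2 and Theorem 3(c) remain true as stated. If $\kappa\le4/3$, the upper bound of Theorem 2 and Theorem 3(a,b) also remain true, for the procedure based on the modified residual of Appendix C.*

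## 3. Least Favorable Networks

The lower bounds use a sparse change that reverses the signs of some edges, as in the simulations of [7]. The affected genes are also connected to many other genes through weak edges shared by both classes.

Let $2\le a\le d$ and $2a+2d\le p$, and put $L=\lfloor a/2\rfloor$. Draw independent, uniformly distributed orthonormal frames $v_1,\dots,v_L\in\mathbb R^a$ and $w_1,\dots,w_L\in\mathbb R^d$. Fix $0<\mu\le0.02$ and $0<\varepsilon\le h\le0.4$. Given numbers $M_l\in[h-\varepsilon,h+\varepsilon]$, let
$$B=\sum_l\sqrt{M_l}\,v_lw_l^T,\qquad P=\sum_lw_lw_l^T,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
With $\mu_1=-\mu$, $\mu_2=\mu$ and $\Gamma_\iota=I_2+\mu_\iota J$, define
$$\Sigma_\iota=\begin{pmatrix}\Gamma_\iota\otimes I_a&\Gamma_\iota\otimes B\\ \Gamma_\iota\otimes B^T&I_{2d}+h\mu_\iota J\otimes P\end{pmatrix}. \tag{7}$$
The remaining genes are independent, and all margins are standard normal. These matrices have unit diagonal and satisfy
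$$\|\Sigma_\iota-I\|_{op}\le\mu+(1+\mu)\sqrt{h+\varepsilon}<14/15. \tag{8}$$

On the four-dimensional invariant subspace attached to $(v_l,w_l)$, the Schur complement of $\Gamma_\iota$ is $(1-M_l)I_2+(h-M_l)\mu_\iota J$. Block inversion therefore gives
$$\Delta=\begin{pmatrix}J\otimes\Delta_{vv}&J\otimes\Delta_{vw}\\J\otimes\Delta_{vw}^T&J\otimes\Delta_{ww}\end{pmatrix},$$
where
$$\begin{aligned}
\Delta_{vv}&=-\frac{2\mu}{1-\mu^2}I_a+\sum_lM_l\,g(M_l)v_lv_l^T, &\qquad \Delta_{vw}&=-\sum_l\sqrt{M_l}\,g(M_l)v_lw_l^T,\\
\Delta_{ww}&=\sum_lg(M_l)w_lw_l^T, & g(M)&=\frac{2\mu(M-h)}{(1-M)^2-\mu^2(M-h)^2}.
\end{aligned} \tag{9}$$

We compare two priors.

- **Sparse prior.** All $M_l$ equal $h$. Since $g(h)=0$, there are exactly $a$ differential edges. They are the pairs $(i,a+i)$, and all of them are negative.
- **Dense prior.** The $M_l$ are independent and uniform on $\{h-\varepsilon,h+\varepsilon\}$. The change now spreads over the whole block $\Delta_{vw}$.

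Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the two samples, averaged over the respective priors.

**Proposition 1.** *There are absolute constants $c_0,C$ such that, if $n\le c_0\sqrt{ad}$,*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\varepsilon^2n^2/d.$$

Informally, the priors agree on the second spectral moment of $B$ and first differ in the fourth. The threshold agrees with the sample size $p^{1-2/j}$ used by Kong and Valiant (2017) [19] to estimate a $j$th spectral moment, at $j=4$. The proof combines Lindeberg's replacement method with a second-moment calculation for a uniformly oriented spike, a type of alternative studied in [20].

## 4. Discussion

The second term in the minimax rate has a specific source. The residual contains the product $S_1HS_2$, so the estimation errors of the two networks are multiplied. This adds $\|H\|_F^2/n^2$ to the variance bound for each entry. Theorem 2 shows that no other test can avoid the resulting cost.

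The results have several limitations. The bound $\kappa$ must be known, and the constants have not been optimized, so practical use would require a sharper calibration. A logarithmic gap remains for $p/\log p<k\le p$, and we do not determine the rate for $k>p$. Theorem 3(c) concerns directional errors and does not cover procedures that control only the unsigned FDR. For partial correlations, our upper bounds need $\kappa\le4/3$, while Theorem 3(c) needs $\kappa\ge15$. The two-sided dFDR threshold is therefore established only for differences of precision matrices.

## 5. Conclusions

We have constructed a test for the level of sparsity of a differential network, as requested in [7]. For differences of well-conditioned latent precision matrices, it is minimax rate optimal up to $p/\log p$ differential edges, and the unknown transformations do not affect the rate. Under the conditions of Theorem 3, $\sqrt p$ samples per class is also the threshold for discovering differential edges with a directional FDR guarantee that does not assume sparsity.

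## Appendix A. Proof of Theorem 1

We use the Efron–Stein, Gaussian Poincaré and Gaussian concentration inequalities in their standard forms [21]. The first part of the next lemma, and the conditioning argument, are due to Barber and Kolar (2018) [22].

**Lemma A1.** *Let $z=\operatorname{sign}(X)$, where $X\sim N(0,\Sigma)$ and $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$. For every vector $x$ and matrix $A$,*
$$\mathbb Ee^{x^Tz}\le e^{C|x|^2},\qquad \operatorname{Var}(z^TAz)\le C\|A\|_F^2.$$

**Proof.** Write $X=Z+\kappa^{-1/2}G$ with independent $Z\sim N(0,\Sigma-I/\kappa)$ and $G\sim N(0,I)$. Given $Z$, the $z_i$ are independent with means $\bar z_i=2\Phi(\sqrt\kappa Z_i)-1$. Each $\bar z_i$ is centered and is a $\sqrt\kappa$-Lipschitz function of $Z_i$. Hoeffding's lemma given $Z$, followed by Gaussian concentration for $x^T\bar z$, proves the first bound.

For the second bound we may take $A$ symmetric with zero diagonal. Then
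$$\operatorname{Var}(z^TAz\mid Z)\le4|A\bar z|^2+2\|A\|_F^2,\qquad \mathbb E(z^TAz\mid Z)=\bar z^TA\bar z.$$
The Poincaré inequality gives $\operatorname{Var}(\bar z^TA\bar z)\le4\kappa^2\mathbb E|A\bar z|^2$. It also gives $\operatorname{Cov}(\bar z)\preceq\kappa^2I$, so $\mathbb E|A\bar z|^2\le\kappa^2\|A\|_F^2$. ∎

**Lemma A2.** *Let $S$ be given by (2) with any $m\ge1$, and put $\bar S=\mathbb ES$ and $\xi=S-\bar S$. For all $A$, $x$ and coordinate vectors $e_i$,*
$$\|\bar S-\Sigma\|_{op}\le\frac Cm,\qquad \operatorname{Var}\langle A,\xi\rangle\le\frac{C\|A\|_F^2}m,\qquad \mathbb Ee^{x^T\xi e_i}\le e^{C|x|^2/m}.$$

**Proof.** Let $y=\mathbb Ez_iz_j=(2/\pi)\arcsin\Sigma_{ij}$ and $\chi(y)=\cos\frac\pi{2m}+\mathrm iy\sin\frac\pi{2m}$. Then
$$\bar S_{ij}=\{\chi(y)^m-\chi(-y)^m\}/(2\mathrm i).$$
On the complex disc $|y|\le2$ we have $\chi(y)=e^{\mathrm i\pi y/(2m)}+O(m^{-2})$. Hence $\bar S_{ij}-\sin(\pi y/2)$ is an odd analytic function of $y$ that is $O(1/m)$ on this disc. By Cauchy's estimates and $y=2\Sigma_{ij}/\pi+O(|\Sigma_{ij}|^3)$,
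$$\bar S_{ij}-\Sigma_{ij}=c_m\Sigma_{ij}+O(|\Sigma_{ij}|^3/m),\qquad|c_m|\le C/m.$$
The remainder matrix is symmetric. Its absolute row sums are at most $C/m$, because $\sum_j\Sigma_{ij}^2\le\kappa^2$. This proves the first bound.

Now fix all sign vectors except one, denoted by $z$. Since $z_iz_j$ takes only two values, $S_{ij}=a_{ij}+b_{ij}z_iz_j$, where $|b_{ij}|\le\pi/(2m)$. By Lemma A1, the conditional variance of $\langle A,S\rangle$ is at most $C\|A\|_F^2/m^2$. The Efron–Stein inequality gives the second bound.

By the same representation, each Doob martingale increment of $x^TSe_i$ is the centered version of $z_i\sum_jx_j\bar b_jz_j$, with predictable coefficients $|\bar b_j|\le\pi/(2m)$. Since $|z_i|=1$, Lemma A1 bounds its conditional sub-Gaussian norm by $C|x|/m$. Multiplying the $m$ conditional moment generating functions gives the third bound. ∎

**Lemma A3.** *Fix $H$ with $\|H\|_{op}\le4\kappa$. For batches of any size $m\ge1$, put $\sigma_H^2=1/m+\|H\|_F^2/m^2$ and $N=\hat R(H)-\mathbb E\hat R(H)$. Then:*

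*(i) $\|\mathbb E\hat R(H)-R(H)\|_F\le C\sqrt p/m$.*

*(ii) $\operatorname{Var}\langle A,N\rangle\le C\sigma_H^2\|A\|_F^2$ for every $A$.*

*(iii) $\mathbb Ee^{uN_{ij}}\le e^{C\sigma_H^2u^2}$ for $|u|\le cm$.*

*(iv) With probability at least $1-\delta$, $\big|\hat Q(H)-\|R(H)\|_F^2\big|\le\frac12\|R(H)\|_F^2+C_\delta\,p\,\sigma_H^2$.*

**Proof.** Part (i) follows from Lemma A2 and the independence of $S_1$ and $S_2$. Next,
$$N=\xi_1(I-H\bar S_2)-(I+\bar S_1H)\xi_2-\xi_1H\xi_2. \tag{A1}$$
The deterministic factors have bounded operator norm, so Lemma A2 gives (ii) and (iii) for the first two terms.

For the last term, let $A_i$ and $H_j$ denote the rows of $A$ and $H$. Conditioning on $\xi_2$ gives
$$\mathbb E\langle A,\xi_1H\xi_2\rangle^2\le\frac Cm\sum_{i,j}\mathbb E(A_i\xi_2H_j^T)^2\le\frac C{m^2}\|A\|_F^2\|H\|_F^2.$$
This proves (ii). With $y=\xi_2e_j$ and an independent $G\sim N(0,I)$,
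$$\mathbb Ee^{u(\xi_1H\xi_2)_{ij}}\le\mathbb Ee^{Cu^2|Hy|^2/m}=\mathbb Ee^{u\sqrt{2C/m}\,G^THy}\le\mathbb Ee^{C'u^2|H^TG|^2/m^2}.$$
For $|u|\le cm$, the right side is at most $\exp(2C'u^2\|H\|_F^2/m^2)$. Hölder's inequality applied to the three terms of (A1) proves (iii).

Let $\bar R=\mathbb E\hat R(H)$. Then $\mathbb E\hat Q(H)=\|\bar R\|_F^2$. By (ii), $\mathbb E\|N\|_F^2\le Cp^2\sigma_H^2$, and therefore
$$\operatorname{Var}\hat Q(H)=2\operatorname{Var}\langle\bar R,N\rangle+\mathbb E\langle N',N''\rangle^2\le C\sigma_H^2\|\bar R\|_F^2+Cp^2\sigma_H^4.$$
Chebyshev's inequality and (i) give (iv). ∎

**Proof of Theorem 1.** Apply Lemma A3(iv) to $\hat\Delta$, conditionally on the first three batches, and use (4). This proves (a) once $C_2$ is large enough.

For (b), constants may also depend on $\delta$. The same argument shows that, with probability at least $1-\delta/3$,
$$\hat r^2\le C(\mathcal E+p/n),\qquad\text{where}\quad\mathcal E=\|\hat\Delta-\Delta\|_F^2+p\|\hat\Delta\|_F^2/m^2.$$
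Fix a value of $k$ attaining the minimum in (b), and write $\tau=\tau_k(\Delta)$. It remains to show that $\mathcal E\le C(\tau^2+\psi_k)$.

*Size of $\Delta$.* Since $\Sigma_1\Delta\Sigma_2=\Sigma_1-\Sigma_2$ has zero diagonal,
$$\kappa^{-2}\|\Delta\|_F^2\le\langle\Delta_{\rm off},\Sigma_1\Delta\Sigma_2\rangle\le\kappa^2\|\Delta_{\rm off}\|_F\|\Delta\|_F.$$
Also $|\Delta_{ij}|\le\|\Delta\|_{op}\le\kappa$. Hence
$$\|\Delta\|_F^2\le C(k+\tau^2). \tag{A2}$$

*Step 1.* By Lemma A3(iv) at $H=0$ and (4), with probability at least $1-\delta/3$,
$$2\|\Delta\|_F^2-Cp/n\le\varrho^2\le C(\|\Delta\|_F^2+p/n). \tag{A3}$$
Condition on the first two batches and assume (A3). We always have $\|\hat\Delta\|_F\le\varrho$, and $\hat\Delta=0$ when $p>n^2$. Thus $\mathcal E\le C(\|\Delta\|_F^2+p/n)$.

This bound is sufficient if $p_k>n^2$, by (A2). It is also sufficient if $\|\Delta\|_F>\varrho$, because (A3) then gives $\|\Delta\|_F^2\le Cp/n$. We may therefore assume that $p_k\le n^2$ and $\Delta\in\mathcal C$.

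*One iteration of Step 2.* Condition also on $H_{t+1}$, and let $N$ be the centered noise in $\hat R_t(H_{t+1})$. Since $m_t\ge c\gamma^tm$, its variance parameter in Lemma A3 is at most $C\gamma^{-2t}\sigma^2$.

Put $u=c_1\gamma^t\sqrt{\log p}/\sigma$. We have $\sigma\ge m^{-1/2}$ and $\log p\le2\log n\le Cm$. For small $c_1$, Lemma A3(iii) therefore applies and gives $\mathbb Ee^{u\eta|N_{ij}|}\le2p$. Choose $C_1=2/c_1$, so that $u\lambda_t=2\log p$. From $x_+^2\le2u^{-2}e^{ux}$ we obtain
$$\mathbb E(\eta|N_{ij}|-\lambda_t)_+^2\le C\gamma^{-2t}\sigma^2/p.$$
Scalar soft thresholding satisfies
$$|\operatorname{soft}_\lambda(x+y)-x|\le\min(|x|,2\lambda)+(|y|-\lambda)_+.$$
Summing over the off-diagonal entries, and using Lemma A3(ii) on the diagonal, gives
$$\mathbb E\|\operatorname{soft}_{\lambda_t}(\Delta+\eta N)-\Delta\|_F^2\le C(\tau^2+\gamma^{-2t}\sigma^2p_k). \tag{A4}$$

*The recursion.* Let $\epsilon_t=(\mathbb E\|H_t-\Delta\|_F^2)^{1/2}$. Both $\Pi_{\mathcal C}$ and $\operatorname{soft}_{\lambda_t}$ are nonexpansive, and $\Pi_{\mathcal C}\Delta=\Delta$. By (3), Lemma A3(i) and (A4),
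$$\epsilon_t\le q\,\epsilon_{t+1}+C(\tau+\gamma^{-t}\sigma\sqrt{p_k}).$$
Now $q<\gamma$, and the definition of $T$ gives $q^T\le\gamma^T\le C/m$. Since $\epsilon_T=\|\Delta\|_F\le\varrho\le m\sigma$, summing the geometric series yields $\epsilon_0\le C(\tau+\sigma\sqrt{p_k})$.

We also have $p\|\hat\Delta\|_F^2/m^2\le p\sigma^2$. Markov's inequality now gives $\mathcal E\le C(\tau^2+\sigma^2p_k)$ with conditional probability at least $1-\delta/3$. Finally, (A2), (A3) and $p\le p_k\le n^2$ imply
$$\sigma^2p_k\le Cp_k\Big(\frac1n+\frac{k+\tau^2+p/n}{n^2}\Big)\le C(\psi_k+\tau^2).\qquad∎$$

## Appendix B. Proofs of the Lower Bounds

### B.1. Two Preliminary Facts

Let $\mathcal L_A$ be the density of $N(0,I+A)$ with respect to $N(0,I)$. If $\|A\|_{op},\|A'\|_{op}<1$, Gaussian integration gives $\mathbb E\,\mathcal L_A\mathcal L_{A'}=\det(I-AA')^{-1/2}$.

Let $v,v'$ be unit vectors in one subspace, and let $w,w'$ be unit vectors in an orthogonal subspace. Put $t=v^Tv'$ and $s=w^Tw'$. Take $A=\beta(vw^T+wv^T)+\zeta ww^T$, and define $A'$ in the same way from $(\beta',\zeta,v',w')$. The nonzero eigenvalues of $AA'$ are those of
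$$\begin{pmatrix}0&\beta s\\\beta t&\zeta s\end{pmatrix}\begin{pmatrix}0&\beta's\\\beta't&\zeta s\end{pmatrix}.$$
Therefore
$$\mathbb E\,\mathcal L_A\mathcal L_{A'}=\{(1-\beta\beta'st)^2-\zeta^2s^2\}^{-1/2}. \tag{B1}$$

**Lemma B1.** *Let $V=\sum_lx_lv_lw_l^T$, where $x$ is fixed and the frames are independent and uniform in $\mathbb R^a$ and $\mathbb R^d$. If $K\le\delta ad/36$, then with probability at least $1-\delta$, the squared Frobenius norm of $V$ outside any $K$ entries is at least $|x|^2/2$.*

**Proof.** We have $\|V\|_F^2=|x|^2$. Given the $v_l$, row $i$ of $V$ is uniformly oriented and has squared length $\sum_lx_l^2v_l(i)^2$. Hence $\mathbb EV_{ij}^4\le9|x|^4/(ad)^2$. With probability at least $1-\delta$, it follows that $\sum_{i,j}V_{ij}^4\le9|x|^4/(\delta ad)$. By Cauchy–Schwarz, any $K$ entries then contribute at most $3|x|^2\sqrt{K/(\delta ad)}\le|x|^2/2$. ∎

### B.2. Proof of Proposition 1

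*Reduction to one spike.* Diagonalize $J$ in (7) and standardize the first block. This is a fixed invertible transformation of the data. Given the parameters, it produces $2n$ independent vectors in $\mathbb R^a\oplus\mathbb R^d$ for each $\nu\in\{-\mu,\mu\}$, with covariance
$$I+\sum_l\Big\{\sqrt{(1+\nu)M_l}\,(v_lw_l^T+w_lv_l^T)+h\nu\,w_lw_l^T\Big\}.$$
Each summand has operator norm less than one.

Change the law of the $M_l$ one index at a time. At step $l$, condition on $(M_j,v_j,w_j)$ for all $j\ne l$. The data along those directions are independent of the remaining coordinates, and their law is unaffected by the change. The remaining coordinates have identity covariance plus a single spike. Its directions $v_l,w_l$ are independent and uniform in known spaces of dimensions $a'\ge a/2$ and $d'\ge d/2$. By convexity and the triangle inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$ is at most $L$ times the distance in this one-spike problem.

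*The second moment.* Let $\ell_M$ be the likelihood ratio of the one-spike data with respect to the standard Gaussian law, averaged over $(v_l,w_l)$. By (B1),
$$\mathbb E\,\ell_M\ell_{M'}=F(\sqrt{MM'}),\qquad F(x)=\mathbb E\,G(xst,s),$$
where
$$G(y,s)=\prod_{\nu=\pm\mu}\big[\{1-(1+\nu)y\}^2-h^2\mu^2s^2\big]^{-n}.$$
Here $t$ and $s$ are independent first coordinates of uniform unit vectors in $\mathbb R^{a'}$ and $\mathbb R^{d'}$.

With $o=1-(1+\nu)y$, each factor of $G$ equals $o^{-2n}(1-h^2\mu^2s^2o^{-2})^{-n}$. So $G$ has a power series in $y$ with nonnegative coefficients, convergent for $|y|\le0.9$. Since $t$ is symmetric, $F(x)=\sum_{j\ge0}f_jx^{2j}$ with $f_j\ge0$. Consequently,
$$\mathbb E\Big(\frac{\ell_{h+\varepsilon}+\ell_{h-\varepsilon}}2-\ell_h\Big)^2=\sum_{j\ge0}f_j\Big\{\frac{(h+\varepsilon)^j+(h-\varepsilon)^j}2-h^j\Big\}^2.$$
The terms $j=0$ and $j=1$ vanish. For $j\ge2$, Taylor's theorem bounds the expression in braces by $\varepsilon^2j^2(0.8)^{j-2}$. Since $j^4\le2j(2j-1)(2j-2)(2j-3)$ for $j\ge2$, the sum is at most $\varepsilon^4F^{(4)}(0.8)$.

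*The fourth derivative.* The function $G$ is the product of the four factors $\{1-(1+\nu)y\pm h\mu s\}^{-n}$. For $|y|\le0.8$ and $|s|\le1$, each base exceeds $0.17$. Thus $|\partial_y^4G|\le Cn^4G$, and the definition of $G$ gives $G\le e^{Cn(|y|+s^2)}$. Hence
$$F^{(4)}(0.8)\le Cn^4\,\mathbb E\big[s^4t^4e^{Cn(|st|+s^2)}\big].$$
If $n\le c_0\sqrt{ad}$ with $c_0$ small, then $Cn(|st|+s^2)\le(at^2+ds^2)/16$, because $a\le d$. The even moments of $\sqrt{a'}\,t$ and $\sqrt{d'}\,s$ are bounded by those of a standard normal variable. Therefore $\mathbb Ee^{at^2/8}\le\sqrt2$ and $\mathbb Ee^{ds^2/8}\le\sqrt2$, and it follows that $F^{(4)}(0.8)\le Cn^4/(ad)^2$.

The one-spike total variation distance is thus at most $C\varepsilon^2n^2/(ad)$. Multiplying by $L\le a$ completes the proof. ∎

### B.3. The Lower Bound in Theorem 2

Put $\delta=(1-2\alpha)/4$ and $d=\lfloor p/4\rfloor$. Suppose that two priors on $\mathcal P_\kappa$ have the following properties:

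- the first is supported on $\tau_k(\Delta)=0$;
- the second gives probability at least $1-\delta$ to $\tau_K(\Delta)\ge r$;
- the resulting laws of the data are within $\delta$ in total variation.

The two worst-case errors of any test then sum to at least $1-2\delta>2\alpha$. For large $p_0$ we have $K=\lfloor c(k+1)p\rfloor\ge k$, so $\tau_k\ge\tau_K$, and it suffices to construct such priors.

*The term $p/n$.* Under the first prior, let $\Sigma_1=\Sigma_2=I$. Under the second, let $\Sigma_1=I$ and
$$\Sigma_2=\begin{pmatrix}I_d&\varepsilon B\\\varepsilon B^T&I_d\end{pmatrix}\oplus I,\qquad B=\sum_{l\le d/2}v_lw_l^T,$$
with independent uniform frames in $\mathbb R^d$. Take $\varepsilon^2=c_2/n$, with $c_2$ small enough that the model lies in $\mathcal P_\kappa$.

Add the spikes one at a time, as in Section B.2. By (B1) and $\mathbb E\,st=0$, each step has chi-squared divergence
$$\mathbb E(1-\varepsilon^2st)^{-n}-1\le Cn^2\varepsilon^4/d^2.$$
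The total variation distance is therefore at most $Cn\varepsilon^2$, which is below $\delta$ for small $c_2$. An off-diagonal block of $\Delta$ equals $-\varepsilon B/(1-\varepsilon^2)$. For small $c$ we have $K\le\delta d^2/36$. Lemma B1 then gives $\tau_K(\Delta)^2\ge c'p/n$ with probability at least $1-\delta$.

*The term $k\min(1,p/n^2)$.* If $k\le C_0n$ for a fixed large constant $C_0$, this term is at most $C_0p/n$, and the first construction suffices.

Otherwise use Section 3 with $a=\min(k,d)\ge k/5$. For large $C_0$, the condition $n\le c_0\sqrt{ad}$ holds. By (8), we can fix $\mu$ and $h$, depending only on $\kappa$, so that all models lie in $\mathcal P_\kappa$. Take $\varepsilon^2=c_3\min(1,p/n^2)$, with $c_3$ so small that $\varepsilon\le h/2$ and the bound in Proposition 1 is at most $\delta$.

The sparse prior has $a\le k$ differential edges. Under the dense prior, the coefficients of $\Delta_{vw}$ in (9) satisfy $M_l\,g(M_l)^2\ge2h\mu^2\varepsilon^2$. For small $c$ we have $K\le\delta ad/36$. Lemma B1, applied given the $M_l$, shows that with probability at least $1-\delta$,
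$$\tau_K(\Delta)^2\ge Lh\mu^2\varepsilon^2\ge c'k\min(1,p/n^2).$$
The larger of the two lower bounds is at least half their sum. ∎

### B.4. Proof of Theorem 3(c)

Use Section 3 with $a=k$, $d=\lfloor p/4\rfloor$, $\mu=0.02$ and $h=\varepsilon=0.4$. By (8), both priors lie in $\mathcal P_{15}$. By (9), the sparse prior lies in $\mathcal S(k,0.04)$. Proposition 1 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)=o(1)$.

Under the dense prior, $M_l\in\{0,0.8\}$, and $0.8\,g(0.8)\ge16\mu$. Hence
$$\Delta_{i,a+i}\ge-\frac{2\mu}{1-\mu^2}+16\mu\sum_{l:M_l=0.8}v_l(i)^2.$$
The number $L'$ of terms in this sum is binomial with parameters $(\lfloor a/2\rfloor,1/2)$. Given $L'$, the sum has the law of $\sum_{j\le L'}G_j^2/\sum_{j\le a}G_j^2$ for independent standard normal variables $G_j$. By the Chernoff bounds for binomial and chi-squared variables, it is at least $1/5$ except with probability $Ce^{-ca}$. A union bound shows that, with probability $1-o(1)$, all $a$ entries $\Delta_{i,a+i}$ are positive. Under the sparse prior they are all negative.

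Let $Z$ be the proportion of reports that name a pair $(i,a+i)$, $i\le a$, with a negative sign. Put $Z=0$ if there is no report. Under the dense prior, all these reports are false with probability $1-o(1)$, so $\mathbb E_1Z\le\alpha+o(1)$. Under the sparse prior, all other reports are false, so
$$\mathbb P_0(\text{some report})-\mathbb E_0Z\le\alpha.$$
Since $|\mathbb E_0Z-\mathbb E_1Z|=o(1)$, we obtain $\mathbb P_0(\text{some report})\le2\alpha+o(1)$. Some model in the support of the sparse prior satisfies the same bound. ∎

## Appendix C. Proof of Theorem 4

The diagonal entries of $\Omega_1$ and $\Omega_2$ lie in $[1,\kappa]$.

*Lower bounds.* In (7), the two precision matrices have the same diagonal, because $J$ has zero diagonal. In the first construction of Section B.3, $\Omega_1=I$. In both cases,
$$D_{ij}=\Delta_{ij}\big/\sqrt{(\Omega_2)_{ii}(\Omega_2)_{jj}}\qquad(i\ne j).$$
Supports and signs are preserved, and magnitudes change by at most a factor $\kappa$. Under the sparse prior of Section B.4, the diagonal entries at the differential edges are at most $(1-\mu^2)^{-1}+h/(1-h)<2$. These edges therefore have $|D_{ij}|\ge0.02$, and both lower bounds follow.

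*Upper bounds.* For a matrix $H$, let $U=U(H)$ be the positive diagonal matrix determined by $U_{ii}^{-1}-U_{ii}=H_{ii}$. Use the residual
$$R(H)=\Sigma_1U-U^{-1}\Sigma_2-\Sigma_1H_{\rm off}\Sigma_2,$$
and define $\hat R$ by substituting $S_1,S_2$.

Let $L_\iota=\operatorname{diag}(\Omega_\iota)^{1/2}$ and $U_*=L_1L_2^{-1}$. Then $U_*\Omega_2-\Omega_1U_*^{-1}=L_1DL_2$. Multiplying by $\Sigma_1$ on the left and by $\Sigma_2$ on the right shows that $R(H^*)=0$, where
$$H^*=L_1DL_2+U_*^{-1}-U_*.$$
Off the diagonal, $H^*_{ij}$ has the sign of $D_{ij}$, and $|D_{ij}|\le|H^*_{ij}|\le\kappa|D_{ij}|$. It is therefore enough to prove Theorem 1 with $H^*$ in place of $\Delta$. That proof uses only the bound $\|H^*\|_{op}\le4\kappa$, inequality (A2), inequality (3) and Lemma A3. We check these in turn for $\kappa\le4/3$.

First, $\|H^*\|_{op}\le2\kappa^{3/2}+\kappa^{1/2}\le4\kappa$. Second, the diagonal of the identity $R(H^*)=0$ gives $\|U_*^{-1}-U_*\|_F\le\kappa^2\|H^*_{\rm off}\|_F$. Together with the symmetry of $D$, this yields (A2).

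Third, put $E_\iota=\Sigma_\iota-I$, so that $\|E_\iota\|_{op}\le1/3$. Then
$$H+R(H)=E_1U-U^{-1}E_2-(E_1H_{\rm off}+H_{\rm off}E_2+E_1H_{\rm off}E_2).$$
For two matrices $H,H'$ we have $|U_{ii}-U'_{ii}|+|1/U_{ii}-1/U'_{ii}|=|H_{ii}-H'_{ii}|$. The right side of the display thus has Lipschitz constant at most $\sqrt2/3$ in the diagonal of $H$, and at most $7/9$ in $H_{\rm off}$. Its overall Lipschitz constant is at most $\sqrt{67}/9<1$. Hence (3) holds with $\eta=1$ and $q=\sqrt{67}/9$, and we run the procedure with these values.

Finally, (A1) becomes
$$N=\xi_1(U-H_{\rm off}\bar S_2)-(U^{-1}+\bar S_1H_{\rm off})\xi_2-\xi_1H_{\rm off}\xi_2.$$
When $\|H\|_{op}\le4\kappa$, the matrices $U$, $U^{-1}$ and $H_{\rm off}$ have bounded operator norm, and $\|H_{\rm off}\|_F\le\|H\|_F$. The proof of Lemma A3 therefore applies without change. ∎

## References

1. Xia, Y.; Cai, T.; Cai, T.T. Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **2015**, *102*, 247–266.
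2. Liu, W. Structural similarity and difference testing on multiple sparse Gaussian graphical models. *Ann. Stat.* **2017**, *45*, 2680–2707.
3. Zhao, S.D.; Cai, T.T.; Li, H. Direct estimation of differential networks. *Biometrika* **2014**, *101*, 253–268.
4. Yuan, H.; Xi, R.; Chen, C.; Deng, M. Differential network analysis via lasso penalized D-trace loss. *Biometrika* **2017**, *104*, 755–770.
5. Zhang, Q. Direct estimation of differential networks under high-dimensional nonparanormal graphical models. *Can. J. Stat.* **2019**, *48*.
6. Zhao, B.; Ma, C.; Kolar, M. Trans-Glasso: A transfer learning approach to precision matrix estimation. *arXiv* **2024**, arXiv:2411.15624.
7. Zhang, Q. Testing differential gene networks under nonparanormal graphical models with false discovery rate control. *Genes* **2020**, *11*, 167.
8. Li, J.; Chen, S.X. Two sample tests for high-dimensional covariance matrices. *Ann. Stat.* **2012**, *40*, 908–940.
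9. Cai, T.T.; Ma, Z. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **2013**, *19*, 2359–2388.
10. Carpentier, A.; Verzelen, N. Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Stat.* **2019**, *47*, 93–126.
11. Carpentier, A.; Verzelen, N. Optimal sparsity testing in linear regression model. *Bernoulli* **2021**, *27*, 727–750.
12. Das, N.; Dickhaus, T. Estimation of the complexity of a network under a Gaussian graphical model. *arXiv* **2026**, arXiv:2602.21969.
13. Liu, H.; Lafferty, J.; Wasserman, L. The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *J. Mach. Learn. Res.* **2009**, *10*, 2295–2328.
14. Liu, H.; Han, F.; Yuan, M.; Lafferty, J.; Wasserman, L. High-dimensional semiparametric Gaussian copula graphical models. *Ann. Stat.* **2012**, *40*, 2293–2326.
15. Robins, J.; van der Vaart, A. Adaptive nonparametric confidence sets. *Ann. Stat.* **2006**, *34*, 229–253.
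16. Nickl, R.; van de Geer, S. Confidence sets in sparse regression. *Ann. Stat.* **2013**, *41*, 2852–2876.
17. Friedlander, M.P.; Schmidt, M. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.* **2012**, *34*, A1380–A1405.
18. Goeman, J.J.; Solari, A. Multiple testing for exploratory research. *Stat. Sci.* **2011**, *26*, 584–597.
19. Kong, W.; Valiant, G. Spectrum estimation from samples. *Ann. Stat.* **2017**, *45*, 2218–2247.
20. Onatski, A.; Moreira, M.J.; Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Stat.* **2013**, *41*, 1204–1231.
21. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
22. Barber, R.F.; Kolar, M. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Stat.* **2018**, *46*, 3422–3450.
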